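\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\def\R{\mathbb R}
\def\B{\mathbb B}
\def\ox{\bar{x}}
\def\ve{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}
\def\kk{\kappa}
\def\cL{\mathcal L}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{An Elementary Proof of the Tilt Stability Criterion for Nonlinear Programs under a Constant Rank Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of N.~H.~Chieu, N.~T.~Q.~Trang and N.~T.~H.~Yen [arXiv:2508.06927] that characterizes tilt-stable minimizers of nonlinear programs, and computes the exact bound of tilt stability, under the relaxed constant rank constraint qualification. The proof works from the definition of tilt stability and uses no generalized differentiation. Sufficiency comes from a strongly convex exact penalty function, and necessity from the smoothness of the optimal value function. Only one family of gradients has to be of constant rank, so the theorem is obtained under a weaker hypothesis. An example shows that this hypothesis can hold when the metric subregularity constraint qualification fails.
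\end{abstract}

\noindent{\bf Keywords} Tilt stability $\cdot$ Nonlinear program $\cdot$ Constant rank $\cdot$ Error bound $\cdot$ Exact penalty

\smallskip
\noindent{\bf Mathematics Subject Classification} 49J53 $\cdot$ 90C31 $\cdot$ 90C46

\section{Introduction}

A local minimizer is tilt-stable, in the terminology of Poliquin and Rockafellar \cite{PR98}, if it stays locally unique and moves in a Lipschitz way when a small linear term is added to the objective. The property is tied to uniform quadratic growth \cite{DL13,MN15} and to variational strong convexity \cite{BR26,R19}. For a nonlinear program (NLP), one would like to recognize it by a pointbased test, that is, from the derivatives of the data at the minimizer alone.

Such tests were found for linear constraints in \cite{PR98}, and under the linear independence constraint qualification by Mordukhovich and Rockafellar \cite{MR12}. Gfrerer and Mordukhovich \cite[Theorem~7.7]{GM15} treated the constant rank constraint qualification with linearly independent equality gradients. Chieu, Trang and Yen \cite[Theorem~4.1]{CTY25} then dropped the independence assumption and passed to the relaxed constant rank constraint qualification (RCRCQ) of Minchenko and Stakhovski \cite{MS11}. Their theorem says that tilt stability amounts to positive definiteness of the Hessian of the Lagrangian on a certain subspace. The exact bound of tilt stability is the reciprocal of the least eigenvalue on that subspace.

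The proof in \cite{CTY25}, which is the only one we know, has several layers. It rests on the neighborhood characterization of tilt stability for prox-regular functions \cite[Theorem~3.3]{CHN18} and on a formula for the graphical derivative of the normal cone mapping \cite[Theorem~3.5]{CH17}. That formula is first refined under RCRCQ. A limit is then taken along perturbed stationary points, which requires bounded multipliers and a lemma identifying the active constraints.

Our purpose is to prove the whole theorem without these tools. We work with the set $F$ of feasible points at which every inequality that carries a positive multiplier at the reference point is active. The constant rank assumption is used once, to get an error bound for $F$. For sufficiency, the error bound shows that the tilted problems have the same solutions as the tilts of one explicit strongly convex function. For necessity, we show that every nearby point of $F$ solves a tilted problem, and we compare two such points. Multipliers of the perturbed problems never have to be constructed. Beyond calculus and elementary convexity, we use only the rank theorem, Gordan's alternative and the Finsler--Debreu lemma.

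Several ingredients have earlier sources. Multipliers of maximal support serve to derive second-order necessary conditions in \cite{ABHS17}. The closest use of an error bound like ours is by Zheng and Ding \cite[Theorem~5.2]{ZD26}. In semidefinite programming, they assume such a bound for the face exposed by a multiplier of maximal rank, and deduce that every multiplier gives the quadratic growth modulus. Our penalty function combines the classical augmented Lagrangian (see \cite{R23}) with Clarke's exact penalization \cite[Proposition~2.4.3]{C83}. The idea of explaining tilt stability by a strongly convex minorant comes from \cite{PR98,R19}, and that of deriving uniform growth from the conjugate function from \cite{DL13,MN15}. What we add is a direct argument in which these ideas give both implications, with the exact constant.

Section~2 fixes the notation and states the three classical facts. Section~3 establishes the error bound for $F$. Section~4 proves the theorem, compares the proof with that of \cite{CTY25}, and gives an example. Section~5 contains closing remarks.

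\section{Preliminaries}

All norms are Euclidean, $\B_\gamma(\ox)$ is the closed ball of radius $\gamma$ about $\ox$, and $B^*$ is the transpose of a matrix $B$. For $g\colon\R^n\to\R$ and $v\in\R^n$ we write $g_v:=g-\la v,\cdot\ra$. We study the program
\begin{equation}\label{nlp}
\text{minimize}\quad \varphi(x)\quad\text{subject to}\quad q_i(x)=0\ \ (i\in E),\qquad q_i(x)\le 0\ \ (i\in I),
\end{equation}
where $E$ and $I$ are disjoint finite sets and $\varphi,q_i\colon\R^n\to\R$ are of class $C^2$. Its feasible set is $\Gamma$, and its Lagrangian is $\cL(x,\lambda):=\varphi(x)+\sum_{i\in E\cup I}\lambda_iq_i(x)$. For $\ox\in\Gamma$ let $I(\ox):=\{i\in I\mid q_i(\ox)=0\}$ and
\[
\Lambda(\ox):=\big\{\lambda\in\R^{E\cup I}\ \big|\ \nabla_x\cL(\ox,\lambda)=0,\ \ \lambda_i\ge0\text{ and }\lambda_iq_i(\ox)=0\text{ for }i\in I\big\}.
\]
Throughout, $\ox$ is a fixed \emph{stationary point}: $\ox\in\Gamma$ and $\Lambda(\ox)\ne\emptyset$. Put
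\begin{gather*}
I^+:=\{i\in I\mid \lambda_i>0\text{ for some }\lambda\in\Lambda(\ox)\},\qquad A:=E\cup I^+,\qquad J:=I(\ox)\setminus I^+,\\
q_A:=(q_i)_{i\in A},\qquad S:=\{w\in\R^n\mid \la\nabla q_i(\ox),w\ra=0\text{ for }i\in A\}.
\end{gather*}
Note that $q_A(\ox)=0$. Since $\Lambda(\ox)$ is convex, averaging yields a multiplier $\tilde\lambda\in\Lambda(\ox)$ with $\tilde\lambda_i>0$ for all $i\in I^+$. We fix one.

\begin{definition}[\cite{PR98,MN15}]\label{deftilt}
The point $\ox$ is a \emph{tilt-stable local minimizer} of \eqref{nlp} \emph{with modulus} $\kk>0$ if, for some $\gamma>0$, the mapping
\[
M_\gamma(v):=\operatorname{argmin}\{\varphi_v(x)\mid x\in\Gamma\cap\B_\gamma(\ox)\}
\]
satisfies $M_\gamma(0)=\{\ox\}$ and is single-valued and $\kk$-Lipschitz near $0$. It is a \emph{tilt-stable local minimizer} if it has some modulus. The \emph{exact bound} ${\rm tilt}(\varphi,q,\ox)$ is the infimum of the moduli, or equivalently of the exact Lipschitz bounds ${\rm lip}\,M_\gamma(0)$ over such radii $\gamma$.
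\end{definition}

\begin{definition}[\cite{MS11}]
RCRCQ holds at $\ox$ if, for each $I'\subset I(\ox)$, the rank of $\{\nabla q_i(x)\mid i\in E\cup I'\}$ is constant for $x$ near $\ox$.
\end{definition}

We shall need only the case $I'=I^+$:
\begin{equation}\label{CR}
\operatorname{rank}\{\nabla q_i(x)\mid i\in A\}\ \text{ is constant for $x$ near $\ox$.}
\end{equation}

The following textbook results are each used once.

\begin{itemize}
\item \emph{Gordan's alternative} \cite[Chapter~2]{M69}. Given finitely many linear functionals on a Euclidean space, either they are all negative at some point, or some combination of them with nonnegative coefficients, not all zero, vanishes identically.

\item \emph{Rank theorem} \cite[Section~8.6]{Z04}. Let $G\colon\R^n\to\R^m$ be $C^1$, with $G(\ox)=0$ and with Jacobian of constant rank $k$ near $\ox$. Then there are local $C^1$ diffeomorphisms $\Phi$ of $\R^n$ and $\Psi$ of $\R^m$, with $\Phi(\ox)=0$ and $\Psi(0)=0$, such that $\Psi(G(y))=(\Phi_1(y),\dots,\Phi_k(y),0,\dots,0)$ for $y$ near $\ox$.

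\item \emph{Finsler--Debreu lemma} \cite{D52}. If a symmetric matrix $H$ satisfies $\la w,Hw\ra>0$ for all nonzero $w\in\ker B$, then $H+\rho B^*B$ is positive definite for some $\rho>0$.
\end{itemize}

\section{Error Bound for the Strongly Active Constraints under RCRCQ}

This section concerns the closed set $F$ and the residual $r$ given by
\[
F:=\{x\in\Gamma\mid q_i(x)=0\text{ for }i\in I^+\},\qquad
r(x):=\sum_{i\in A}|q_i(x)|+\sum_{i\in I\setminus I^+}\max\{q_i(x),0\}.
\]
Thus $\ox\in F=r^{-1}(0)$. Every multiplier vanishes outside $A$ and is nonnegative on $I^+$. Hence, for each $\lambda\in\Lambda(\ox)$, the function $L:=\cL(\cdot,\lambda)$ satisfies
\begin{equation}\label{Lag}
L\le\varphi\ \text{ on }\Gamma,\qquad L=\varphi\ \text{ on }F,\qquad \nabla L(\ox)=0.
\end{equation}

We begin with a form of the Goldman--Tucker strict complementarity theorem; compare \cite[Proposition~4.3]{GM15}. It needs no constraint qualification.

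\begin{lemma}\label{dir}
There is $d\in S$ with $\la\nabla q_j(\ox),d\ra<0$ for all $j\in J$.
\end{lemma}

\begin{proof}
Otherwise, Gordan's alternative on $S$ gives numbers $\nu_j\ge0$ $(j\in J)$, not all zero, such that $\sum_{j\in J}\nu_j\nabla q_j(\ox)$ lies in $S^\perp=\operatorname{span}\{\nabla q_i(\ox)\mid i\in A\}$. They extend to a vector $\nu$ supported in $A\cup J$ with $\sum_i\nu_i\nabla q_i(\ox)=0$. For small $t>0$, the vector $\tilde\lambda+t\nu$ belongs to $\Lambda(\ox)$ and has a positive component in $J$. This contradicts $J\cap I^+=\emptyset$.
\end{proof}

The next estimate is an instance of the known error bounds under constant rank conditions \cite{AHSS12,MS11}, applied to the system that defines $F$. The direction $d$ makes a direct proof short.

\begin{theorem}\label{thmEB}
If \eqref{CR} holds, in particular if RCRCQ holds at $\ox$, then there is $c>0$ such that
\begin{equation}\label{EB}
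\dist(x,F)\le c\,r(x)\quad\text{for all $x$ near $\ox$.}
\end{equation}
\end{theorem}

\begin{proof}
Apply the rank theorem to $q_A$ and set $\pi(y):=\Phi^{-1}(0,\dots,0,\Phi_{k+1}(y),\dots,\Phi_n(y))$; if $A=\emptyset$, set $\pi(y):=y$. As $\Phi^{-1}$ and $\Psi$ are locally Lipschitz, there is $c_0>0$ with
\[
q_A(\pi(y))=0\quad\text{and}\quad\|\pi(y)-y\|\le c_0\|q_A(y)\|\qquad\text{for $y$ near $\ox$.}
\]
Scale the vector $d$ of Lemma~\ref{dir} so that $\la\nabla q_j(\ox),d\ra\le-2-c_0\|\nabla q_j(\ox)\|$ for $j\in J$. For $x\notin F$ near $\ox$ put
\[
t:=r(x)>0,\qquad y:=x+td,\qquad z:=\pi(y).
\]
Let $x\to\ox$, so that $t\to0$. Since $d\in S$ and the gradients are continuous, $\|q_A(y)\|\le\|q_A(x)\|+o(t)\le t+o(t)$. Hence $\|z-y\|\le c_0t+o(t)$. For $j\in J$ we have $q_j(x)\le t$, and therefore
\[
q_j(z)=q_j(x)+\la\nabla q_j(\ox),\,td+(z-y)\ra+o(t)\le-t+o(t).
\]
Moreover $q_A(z)=0$, and the constraints inactive at $\ox$ hold at $z$ by continuity. So for $x$ close to $\ox$ we have $z\in F$ and $\|z-x\|\le(\|d\|+c_0+1)\,r(x)$.
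\end{proof}

From now on the rank condition enters only through \eqref{EB}. Its first consequence is that the chords of $F$ reach every direction of $S$. For assertion (ii), compare \cite[Proposition~5.3]{GM15} and \cite[Theorem~5.2]{ZD26}.

\begin{corollary}\label{chord}
Suppose that \eqref{EB} holds, and let $w\in S$.
\begin{itemize}
\item[(i)] There are $x_t,y_t\in F$ with $x_t\to\ox$ and $(y_t-x_t)/t\to w$ as $t\downarrow0$.
\item[(ii)] The number $Q(w):=\la w,\nabla_x^2\cL(\ox,\lambda)w\ra$ is the same for all $\lambda\in\Lambda(\ox)$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $K:=\{a\in S\mid\la\nabla q_j(\ox),a\ra\le0\text{ for }j\in J\}$. For $a\in K$ we have $r(\ox+ta)=o(t)$ as $t\downarrow0$, so \eqref{EB} gives points $\xi_a(t)=\ox+ta+o(t)$ in $F$. By Lemma~\ref{dir}, both $sd$ and $w+sd$ lie in $K$ for all large $s$. For one such $s$, the points $x_t:=\xi_{sd}(t)$ and $y_t:=\xi_{w+sd}(t)$ prove (i).

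By \eqref{Lag} and Taylor's formula, for $a\in K$ and $\lambda\in\Lambda(\ox)$,
\[
\la a,\nabla^2_x\cL(\ox,\lambda)a\ra=\lim_{t\downarrow0}\frac{2}{t^2}\big(\varphi(\xi_a(t))-\varphi(\ox)\big).
\]
Thus the polynomials $s\mapsto\la w+sd,\nabla_x^2\cL(\ox,\lambda)(w+sd)\ra$ belonging to any two multipliers agree for all large $s$. They then agree at $s=0$, which is (ii).
\end{proof}

\section{Pointbased Criteria for Tilt Stability under RCRCQ}

We prove one lemma for each implication and then read off the theorem.

\begin{lemma}\label{suff}
Suppose that \eqref{EB} holds, and let $\kk>0$. If $Q(w)>\|w\|^2/\kk$ for all $w\in S\setminus\{0\}$, then $\ox$ is a tilt-stable local minimizer of \eqref{nlp} with modulus $\kk$.
\end{lemma}

\begin{proof}
Let $L:=\cL(\cdot,\tilde\lambda)$ and consider the penalty function
\[
\psi:=L+\frac\rho2\|q_A\|^2+\ve r .
\]

\emph{Step 1: $\psi$ is a strongly convex minorant of $\varphi$.} The Hessian of $L+\frac\rho2\|q_A\|^2-\frac1{2\kk}\|\cdot\|^2$ at $\ox$ is
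\[
\nabla^2L(\ox)-\kk^{-1}{\rm Id}+\rho\,\nabla q_A(\ox)^*\nabla q_A(\ox).
\]
By the Finsler--Debreu lemma we can fix $\rho>0$ that makes it positive definite. The residual $r$ is the maximum of the finitely many $C^2$ functions $\sum_is_iq_i$, where $s_i\in\{-1,1\}$ for $i\in A$ and $s_i\in\{0,1\}$ otherwise. So for small $\ve>0$, the function $\psi-\frac1{2\kk}\|\cdot\|^2$ is a maximum of finitely many $C^2$ functions with positive definite Hessians at $\ox$, and is therefore convex near $\ox$. Fix such an $\ve$ with $2\ve\le\tilde\lambda_i$ for all $i\in I^+$.

Now choose a ball $U:=\B_\gamma(\ox)$ on which this convexity and \eqref{EB} hold, and on which $\rho\|q_A\|\le2\ve$ and $\|\nabla L\|\le\ve/(2c)$. Then
\begin{equation}\label{minor}
\varphi(x)-\psi(x)=\sum_{i\in I^+}\Big(\tilde\lambda_i-\ve-\frac\rho2|q_i(x)|\Big)|q_i(x)|\ge0\qquad\text{for }x\in\Gamma\cap U.
\end{equation}

\emph{Step 2: the tilts of $\psi$.} By strong convexity, $\psi_v$ has a unique minimizer $z(v)$ on $U$, and $\psi_v(x)\ge\psi_v(z(v))+\frac1{2\kk}\|x-z(v)\|^2$ for $x\in U$. Adding two such inequalities gives
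\[
\kk^{-1}\|z(v)-z(u)\|^2\le\la v-u,z(v)-z(u)\ra,
\]
so $z(\cdot)$ is $\kk$-Lipschitz. Since $\psi\ge L$, $\psi(\ox)=L(\ox)$ and $\nabla L(\ox)=0$, the convex function $\psi$ has nonnegative directional derivatives at $\ox$. Hence $z(0)=\ox$.

\emph{Step 3: $M_\gamma(v)=\{z(v)\}$ for small $v$.} Let $\|v\|\le\min\{\gamma/(2\kk),\ve/(2c)\}$, put $z:=z(v)$, and let $z'$ be a point of $F$ nearest to $z$. Then $\|z'-z\|\le\|\ox-z\|\le\gamma/2$, so $z'\in F\cap U$. Also, $L_v$ is $(\ve/c)$-Lipschitz on $U$, and $\|z'-z\|\le c\,r(z)$. The set $M_\gamma(v)$ is nonempty by compactness. For any $x$ in it, \eqref{Lag} and \eqref{minor} give
\[
\psi_v(x)\le\varphi_v(x)\le\varphi_v(z')=L_v(z')\le L_v(z)+\ve r(z)\le\psi_v(z).
\]
As $z$ is the only minimizer of $\psi_v$ on $U$, it follows that $x=z$.
\end{proof}

\begin{lemma}\label{nec}
Suppose that \eqref{EB} holds. If $\ox$ is a tilt-stable local minimizer of \eqref{nlp} with modulus $\kk$, then $Q(w)\ge\|w\|^2/\kk$ for all $w\in S$.
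\end{lemma}

\begin{proof}
Let $L:=\cL(\cdot,\tilde\lambda)$. Take $\gamma$ from Definition~\ref{deftilt} and put $U:=\B_\gamma(\ox)$. On an open ball $V$ about $0$ we have $M_\gamma(u)=\{m(u)\}$, where $m$ is $\kk$-Lipschitz. The function
\[
p(u):=\max\{\la u,x\ra-\varphi(x)\mid x\in\Gamma\cap U\}
\]
is continuous on $\R^n$, and $p(0)=-\varphi(\ox)$. For $u,v\in V$, its definition gives $\la u-v,m(v)\ra\le p(u)-p(v)\le\la u-v,m(u)\ra$. Hence $\nabla p=m$ on $V$, and integration along a segment yields
\begin{equation}\label{descent}
p(u)\le p(v)+\la u-v,m(v)\ra+\frac\kk2\|u-v\|^2\qquad\text{for }u,v\in V.
\end{equation}

\emph{Step 1: $m(\nabla L(x))=x$ for all $x\in F$ near $\ox$.} Let $\beta>0$ bound $\|\nabla^2L\|$ on $U$. Given $x\in F\cap U$, put $v:=\nabla L(x)$ and consider the proximal function
\[
h(u):=\big[p(u)-\la u,x\ra+\varphi(x)\big]+\frac1{2\beta}\|u-v\|^2,\qquad u\in\R^n.
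\]
The bracket is nonnegative. So $h$ attains its minimum at some $u$, and $\|u-v\|^2\le2\beta h(u)\le2\beta h(v)$. As $x\to\ox$, we have $v\to0$ and $h(v)\to p(0)+\varphi(\ox)=0$. Thus $u\in V$ when $x$ is close to $\ox$. With $z:=m(u)$, the equation $\nabla h(u)=0$ reads $u-v=\beta(x-z)$. The optimality of $z$, then \eqref{Lag}, then Taylor's formula give
\[
\la u,z-x\ra\ge\varphi(z)-\varphi(x)\ge L(z)-L(x)\ge\la v,z-x\ra-\frac\beta2\|z-x\|^2 .
\]
This says that $-\beta\|z-x\|^2\ge-\frac\beta2\|z-x\|^2$. Hence $z=x$ and $u=v$, as claimed.

\emph{Step 2: comparing two points of $F$.} Let $x,y\in F$ be close to $\ox$. Then $v:=\nabla L(x)$ and $u:=v+(y-x)/\kk$ lie in $V$. By Step~1 and \eqref{Lag}, $m(v)=x$ and $p(v)=\la v,x\ra-L(x)$. So \eqref{descent} gives
\[
\la u,y\ra-L(y)\le p(u)\le\la u,x\ra-L(x)+\frac1{2\kk}\|y-x\|^2,
\]
which rearranges to
\[
L(y)-L(x)-\la\nabla L(x),y-x\ra\ge\frac1{2\kk}\|y-x\|^2 .
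\]
Given $w\in S$, insert the points $x_t,y_t$ of Corollary~\ref{chord}(i), divide by $t^2/2$, and let $t\downarrow0$. Since $\nabla^2L$ is continuous, we obtain $Q(w)\ge\|w\|^2/\kk$.
\end{proof}

We can now state the main result. Under RCRCQ it is \cite[Theorem~4.1]{CTY25}.

\begin{theorem}\label{main}
Let $\ox$ be a stationary point of \eqref{nlp}. Assume that RCRCQ holds at $\ox$ or, more generally, that \eqref{CR} or \eqref{EB} holds. Recall that $S=\{w\mid\la\nabla q_i(\ox),w\ra=0,\ i\in E\cup I^+\}$.
\begin{itemize}
\item[(i)] Let $\kk>0$. Then $\ox$ is a tilt-stable local minimizer with every modulus $\kk'>\kk$ if and only if
\begin{equation}\label{soc1}
\la w,\nabla_x^2\cL(\ox,\lambda)w\ra\ge\frac1\kk\|w\|^2\qquad\text{for all }w\in S
\end{equation}
holds for every $\lambda\in\Lambda(\ox)$, or equivalently for some $\lambda\in\Lambda(\ox)$.

\item[(ii)] The point $\ox$ is a tilt-stable local minimizer if and only if
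\begin{equation}\label{soc2}
\la w,\nabla_x^2\cL(\ox,\lambda)w\ra>0\qquad\text{for all }w\in S\setminus\{0\}
\end{equation}
holds for every $\lambda\in\Lambda(\ox)$, or equivalently for some $\lambda\in\Lambda(\ox)$.

\item[(iii)] In that case, for every $\lambda\in\Lambda(\ox)$ and with $0/0:=0$,
\begin{equation}\label{bound}
{\rm tilt}(\varphi,q,\ox)=\sup_{w\in S}\frac{\|w\|^2}{\la w,\nabla_x^2\cL(\ox,\lambda)w\ra}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem~\ref{thmEB}, the bound \eqref{EB} holds under each of the assumptions. By Corollary~\ref{chord}(ii), the choice of $\lambda$ is immaterial in \eqref{soc1}--\eqref{bound}. Let $\mu$ be the minimum of $Q$ on the unit sphere of $S$, with $\mu:=\infty$ if $S=\{0\}$. Lemmas~\ref{suff} and~\ref{nec} say that, for every $\kk'>0$,
\[
\mu>1/\kk'\quad\Longrightarrow\quad\ox\text{ is tilt-stable with modulus }\kk'\quad\Longrightarrow\quad\mu\ge1/\kk'.
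\]
Hence all $\kk'>\kk$ are moduli exactly when $\mu\ge1/\kk$, which is (i). Some modulus exists exactly when $\mu>0$, which is (ii). The infimum of the moduli is then $1/\mu$, with $1/\infty:=0$, and this is the right-hand side of \eqref{bound}.
\end{proof}

\begin{remark}
The two proofs compare as follows. In \cite{CTY25}, sufficiency needs the neighborhood criterion of \cite{CHN18}, the graphical derivative formula \cite[Theorem~3.1]{CTY25} with the results behind it, and the identification of active constraints \cite[Lemma~4.2]{CTY25}. Here Theorem~\ref{thmEB} and Lemma~\ref{suff} replace all three. For necessity, Step~1 of Lemma~\ref{nec} proves directly the one fact that we would otherwise need from the theory of prox-regular functions \cite[Theorem~1.3]{PR98}: certain nearby stationary points of tilted problems are their minimizers.
\end{remark}

\begin{remark}\label{cone}
The necessity argument in the August 2025 version of \cite{CTY25} treats each $w\in S$ as a critical direction at $\ox$. The critical cone is the cone $K$ in the proof of Corollary~\ref{chord}, and $K\ne S$ whenever $J\ne\emptyset$, because $-d\notin K$. That case therefore needs points other than $\ox$. The chords of Corollary~\ref{chord}(i) supply them.
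\end{remark}

The following example shows that \eqref{CR} is strictly weaker than RCRCQ, and that the distinction in Remark~\ref{cone} matters.

\begin{example}
For $\theta\in\R$, minimize $\varphi(x):=x_1+\frac12(x_3^2+x_4^2)+\theta x_3x_4$ over $x\in\R^4$ subject to $q_i(x)\le0$ for $i=1,\dots,5$, where
\[
q_1:=-x_1,\qquad q_2:=x_1^2-x_2,\qquad q_3:=x_2,\qquad q_4:=-x_3,\qquad q_5:=-x_4 .
\]
Here $\Gamma=\{(0,0)\}\times\R^2_+$. At $\ox=0$ we have $\Lambda(\ox)=\{(1,s,s,0,0)\mid s\ge0\}$, so $I^+=\{1,2,3\}$. The gradients of $q_1,q_2,q_3$ have rank two everywhere, and \eqref{CR} holds.

RCRCQ fails, because the rank of $\{\nabla q_2(x),\nabla q_3(x)\}$ is one at $\ox$ and two when $x_1\ne0$. The metric subregularity constraint qualification, which asks for a local linear error bound for $\Gamma$, fails too. Indeed, for $t>0$ the point $(t,0,0,0)$ is at distance $t$ from $\Gamma$ and violates the constraints by only $t^2$.

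We have $S=\{(0,0)\}\times\R^2$ and $Q(w)=w_3^2+w_4^2+2\theta w_3w_4$. By Theorem~\ref{main}, the origin is tilt-stable exactly when $|\theta|<1$, and then ${\rm tilt}(\varphi,q,\ox)=1/(1-|\theta|)$. For $\theta=1$, the inequality $Q(w)\ge\|w\|^2$ still holds on the critical cone $K=\{(0,0)\}\times\R^2_+$. Yet for $v=(0,0,t,t)$ with $t>0$, every feasible point with $x_3+x_4=t$ minimizes $\varphi_v$.
\end{example}

\section{Concluding Remarks}

We have derived the pointbased characterization of tilt stability in \cite{CTY25}, including the exact bound, from the single error bound \eqref{EB}. That bound holds as soon as the gradients indexed by $E\cup I^+$ have constant rank, so the other rank requirements in RCRCQ can be dropped. The argument suggests two questions.

\begin{enumerate}
\item Can a parametric version of the function $\psi$ give an equally direct treatment of problems whose constraints are perturbed as well?
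\item Lemma~\ref{suff} uses that $r$ is a finite maximum of smooth functions. What should replace $\psi$ for semidefinite programs under the facial error bounds of \cite{ZD26}?
\end{enumerate}

\end{document}
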